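\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ave}{\operatorname{ave}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{Two Graph Conditions Decide When Constant Rates Are Optimal for All Kinetics in a Fully Controlled Reaction Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider reaction and transport networks in which every flux is an independently controlled rate times a nonlinear function of the state. The stoichiometry is arbitrary, except that redundant species are removed and every reaction must be able to carry a steady flux. Given a budget on the weighted time average of the rates, we ask for which networks no periodic policy outperforms the best constant one, whatever the kinetics. For irreversible kinetics this holds if and only if the species--reaction graph has no loop of a certain signed type. The average rates and fluxes of every periodic regime are then those of a mixture of steady states. For monotone, thermodynamically consistent kinetics, on a connected network without modifiers whose reactions may run both ways, it holds if and only if the graph is a tree that does not branch both at a species and at a reaction. As an application, we find the exact periodic gain of a ribosome flow model with general strictly monotone kinetics.
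\end{abstract}

\begin{IEEEkeywords}
Entrainment, periodic optimal control, reaction networks, ribosome flow model, enzyme allocation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{raffic} signals, translation rates and enzyme levels often vary periodically, and it is natural to ask whether this can increase the average throughput. Sadeghi, Al-Radhawi, Margaliot and Sontag~\cite{sams} studied the scalar bottleneck
\begin{equation}\label{eq:bottle}
\dot x=\sigma(t)(1-x)-\lambda x .
\end{equation}
They proved that an inflow~$\sigma$ switching between two values, placed symmetrically about its mean, is never better than that mean. They called the best ratio of periodic to constant throughput the \emph{periodic gain}, and asked how to tell whether a given nonlinear system has a gain larger than one.

We take up this question for the general network model
\begin{equation}\label{eq:net}
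\dot x=Sv,\qquad v_j=u_j(t)\,g_j(x),\quad j=1,\dots,m .
\end{equation}
Here $x_1,\dots,x_n$ are the levels of the species (or sites), $S$ is the stoichiometric matrix, $v_j$ is the flux of reaction~$j$, $g_j$ is its kinetics, and $u_j\ge0$ is its controlled rate.

One instance of~\eqref{eq:net} is the ribosome flow model (RFM), a chain with $g_j=x_j(1-x_{j+1})$. The result of~\cite{sams} was extended to arbitrary inflows in~\cite{katriel}, and more general scalar systems were studied in~\cite{bayen}. After partial results in~\cite{ofir}, Massas and Margaliot~\cite{mm} proved that the RFM has no gain in any dimension. They asked which structural features of a transport system are responsible for this. Zhou~\cite{zhou} considered chains with $g_j=x_jh(x_{j+1})$, and obtained a sufficient condition for the absence of gain, a sharp condition for $n=1$, and a second-order test for $n>1$. This work concerns single sites or chains, and the results for chains use the specific form of the kinetics.

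Another instance is a metabolic network, where $u_j$ is the amount of an enzyme and the total amount is limited. The best steady state under such a budget uses an elementary flux mode~\cite{wortel,mrs}. Liebermeister~\cite{lieb} showed by a small-amplitude expansion that enzyme rhythms can be beneficial even in a constant environment. His test requires the kinetic parameters.

We determine exactly which network structures make constant rates optimal under a budget \emph{for all kinetics}. We assume throughout that all the rates can be varied independently, that no species is redundant, and that every reaction can carry a steady flux. For irreversible kinetics the only obstruction is a loop, such as a recirculation, a feedback, or a reconvergence of the products of one reaction (Thm.~\ref{th:irr}). For monotone, thermodynamically consistent kinetics without modifiers, any cycle in the graph is an obstruction. There is also a second obstruction, which occurs in trees and works like an electronic charge pump, and there are no others (Thm.~\ref{th:rev}). In both theorems an obstruction means that switching wins for \emph{some} kinetics in the class.

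Several ideas are borrowed. The species--reaction graph is used in~\cite{cf} to study multistability. Mixtures of steady states are the quasi-steady operations of chemical engineering~\cite{bailey}. Our upper bounds use storage functions~\cite{willems} that are sums of functions of one variable. A quadratic function of this kind appears in~\cite{mm}, and the general form is a dual version of the pairing of rising and falling arcs in~\cite{sams}. We construct these functions by Fourier--Motzkin elimination, with the absence of loops playing the role of acyclicity in Vorob'ev's theorem on marginals~\cite{vorobev}.

Section~\ref{sec:form} sets up the problem and Section~\ref{sec:main} states the two classifications. They are proved in Sections~\ref{sec:p1} and~\ref{sec:p2}. Section~\ref{sec:chain} applies the first one to chains with prescribed mean rates.

\section{Problem Formulation for the Network}\label{sec:form}

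A \emph{network} consists of a matrix $S=(s_{ij})\in\R^{n\times m}$, with columns~$s_j$, and sets of species $D_j\supseteq\{i: s_{ij}\ne0\}$. Reaction~$j$ \emph{produces} [\emph{consumes}] species~$i$ if $s_{ij}>0$ [$s_{ij}<0$]. A species $i\in D_j$ with $s_{ij}=0$ is a \emph{modifier} of~$j$. The \emph{graph} of the network joins species~$i$ to reaction~$j$ when $i\in D_j$. We write $v\gg0$ if all entries of~$v$ are positive, and assume:
\begin{itemize}
\item[(A1)] No row of $S$ is zero, and no two rows are proportional.
\item[(A2)] $Sv^*=0$ for some $v^*\gg0$.
\end{itemize}
Assumption (A1) removes constant species and duplicates, such as the vacancy $1-x$ in~\eqref{eq:bottle}. Other conservation laws are allowed. For irreversible reactions, (A2) excludes only those that are switched off along every periodic solution. For reversible reactions the sign of~$s_j$ is a convention, and (A2) excludes dead ends that can carry no net flux.

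Fix $x^0\in(0,1)^n$ and let $E$ be the range of~$S$. The state space is $X:=(0,1)^n\cap(x^0+E)$. A \emph{kinetics} is a family of continuous functions $g_j:(0,1)^n\to\R$ such that $g_j$ depends only on $x_{D_j}:=(x_i)_{i\in D_j}$. It is called
\begin{itemize}
\item \emph{irreversible} if every $g_j$ is positive;
\item \emph{monotone} if $s_{ij}g_j$ is nonincreasing in $x_i$ for all $i,j$;
\item \emph{thermodynamic} if there are constants $a_j$ and strictly increasing potentials $\phi_i$ such that $\sgn g_j=\sgn A_j$, where
\[
A_j(x):=a_j-\sum_i s_{ij}\phi_i(x_i)
\]
is the affinity of reaction~$j$.
\end{itemize}
The constant $a_j$ is an external drive. It may be so large that reaction~$j$ runs in one direction only.

A \emph{regime} is a $T$-periodic pair $(x,u)$, with any $T>0$, such that $u\ge0$ is bounded and measurable and $x$ is a solution of~\eqref{eq:net} in~$X$. It is a \emph{steady state} if $x$ and $u$ are constant. Stability is not part of either definition. The mean of $f$ over a period is denoted by $\ave(f)$. Note that $S\ave(v)=0$ in every regime.

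For an output vector $b\in\R^m$ and weights $w\gg0$, let
\[
J_{\rm per}(b,w):=\sup\{\ave(b^Tv):\ave(w^Tu)\le1\},
\]
where the supremum is over all regimes. Define $J_{\rm ss}(b,w)$ in the same way using steady states. We say that \emph{constant rates are optimal} if $J_{\rm per}(b,w)=J_{\rm ss}(b,w)$ for all $b$ and~$w$. Rescaling time multiplies $u$ and $v$ by the same factor, so this is equivalent to the following implication, for all $b$ and all $w\gg0$:
\begin{equation}\label{eq:opt}
b^Tv\le w^Tu\ \text{ in all steady states}\quad\Longrightarrow\quad
\ave(b^Tv)\le\ave(w^Tu)\ \text{ in all regimes}.
\end{equation}

\section{Optimality of Constant Rates in the Network}\label{sec:main}

A \emph{through-walk} of length $k\ge1$ is a sequence $i_0,j_1,i_1,\dots,j_k,i_k$ in which $i_{l-1}$ and $i_l$ are distinct elements of $D_{j_l}$ for every~$l$, and
\[
s_{i_lj_l}\,s_{i_lj_{l+1}}<0,\qquad l=1,\dots,k-1 .
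\]
Thus each inner species is produced by one of its two neighbors and consumed by the other. A \emph{loop} is a through-walk with $i_k=i_0$. No sign condition is imposed at~$i_0$. Loops can be detected in polynomial time by a search from each species.

\begin{theorem}\label{th:irr}
For a network satisfying (A1) and (A2), the following are equivalent.
\begin{itemize}
\item[(a)] The network has no loop.
\item[(b)] For every irreversible kinetics and every regime, $(\ave(u),\ave(v))$ is a convex combination of the pairs $(u,v)$ of at most $2m$ steady states.
\item[(c)] Constant rates are optimal for every irreversible kinetics.
\end{itemize}
If there is a loop, then (c) fails with $b=w=\one$ for a smooth, monotone, irreversible kinetics. The better regime can be chosen with piecewise constant rates and a periodic solution that is locally exponentially stable in~$X$.
\end{theorem}

Conversely to (b), every mixture of steady states is a limit of averages of regimes. Indeed, by (A2) every vector in~$E$ equals $Sv$ for some $v\ge0$, so one can dwell at each steady state for a long time and move between them along segments. Thus, without loops, slow switching already achieves everything that is achievable.

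\begin{example}
Suppose that there are no modifiers, and that each reaction moves material from one site to another, or between a site and the outside. Then there is a loop exactly when there is a directed cycle of sites, so roads may split and merge freely. An assembly line in which several parts are joined at each step of a tree also has no loop. On the other hand, an RFM with $n\ge2$ whose initiation depends on $x_n$ has a loop. So does the feedforward network $\emptyset\to A+B$, $A\to B$, $B\to\emptyset$.
\end{example}

\begin{example}
Consider three sites on a ring, with $g_j=x_j(1-x_{j+1})$, total occupancy $0.3$, and $b=w=\one$. The function $\sum_j1/g_j$ is convex and cyclically symmetric, so the best steady state is uniform and $J_{\rm ss}=0.09$. Now start at $(0.2,0.05,0.05)$ and open one gate at a time, until an amount $0.15$ has passed through it. Each such move costs
\[
\int u_j\,dt=\int_0^{0.15}\frac{ds}{(0.2-s)(0.95-s)}=\frac43\ln\frac{64}{19}<1.62 .
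\]
Hence $J_{\rm per}>0.15/1.62>0.092$.
\end{example}

We next let the fluxes change sign. Say that the graph \emph{branches} at a vertex if this vertex has degree at least three.

\begin{theorem}\label{th:rev}
Consider a network without modifiers that satisfies (A1) and (A2) and has a connected graph. Constant rates are optimal for every monotone thermodynamic kinetics if and only if the graph is a tree that branches at no species, or a tree that branches at no reaction.
\end{theorem}

In particular, no enzyme rhythm improves on the best constant allocation in an unbranched pathway with reversible Michaelis--Menten kinetics and fixed external concentrations. Prop.~\ref{pr:comp} below shows that for unimolecular reactions cycles are harmless too, provided that they are not driven and the output counts only exchanges with the outside.

\begin{example}
Take the reaction $A\rightleftharpoons B+C$, let $B$ and $C$ each be exchanged with one reservoir, and let $A$ be exchanged with two. The graph is a tree, so constant rates are optimal for all irreversible kinetics. But it branches at $A$ and at the central reaction, so switching wins for some monotone thermodynamic kinetics. Removing one reservoir of~$A$ makes constant rates optimal for all such kinetics.
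\end{example}

\section{Proof of Theorem~\ref{th:irr}}\label{sec:p1}

By~\eqref{eq:opt}, (b) implies (c). Both remaining implications use the next observation.

\begin{lemma}\label{le:rank}
If some $r$ rows of $S$ are linearly dependent, then there is a loop of length at most~$r$.
\end{lemma}
\begin{proof}
Let $I$ be the support of a nontrivial relation among these rows. A reaction that changes one species in~$I$ must change another one. By (A1) and (A2), every species has a producer and a consumer. Hence a through-walk can be continued forever within~$I$, and the first repeated species closes a loop.
\end{proof}

\subsection{Networks Without Loops}

The main step is to assign to each species a price that depends only on its own level. Assumptions (A1) and (A2) are not needed here.

\begin{proposition}\label{pr:price}
Suppose that the network has no loop. Let $B=\prod_iB_i$ be a product of compact intervals, and let $c_j:B\to\R$ be continuous functions of $x_{D_j}$ such that
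\begin{equation}\label{eq:static}
\sum_jv_jc_j(x)\ge0\quad\text{for all }x\in B\text{ and all }v\ge0\text{ with }Sv=0 .
\end{equation}
Then there are continuous functions $p_i:B_i\to\R$ such that
\begin{equation}\label{eq:price}
c_j(x)\ge\sum_is_{ij}p_i(x_i)\quad\text{for all }j\text{ and all }x\in B .
\end{equation}
Consequently, $\ave(\sum_jv_jc_j(x))\ge0$ whenever $v\ge0$ is bounded, $\dot x=Sv$, the pair $(x,v)$ is periodic, and $x$ stays in~$B$.
\end{proposition}

\begin{proof}
We use induction on the number of nonzero rows of~$S$. If $S=0$ then~\eqref{eq:static} gives $c_j\ge0$ for all~$j$, as required. Otherwise pick a nonzero row~$h$. Let $J^+$ be the producers of~$h$, $J^-$ its consumers, and $J^0$ the other reactions. Then
\begin{equation}\label{eq:meet}
D_j\cap D_k=\{h\}\quad\text{for all }j\in J^+,\ k\in J^-,
\end{equation}
since another common element~$i$ would give the loop $i,j,h,k,i$.

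Form a new network whose reactions are those in $J^0$ and the pairs $(j,k)\in J^+\times J^-$, with
\[
s_{(j,k)}:=\frac{s_j}{|s_{hj}|}+\frac{s_k}{|s_{hk}|},\qquad
c_{(j,k)}:=\frac{c_j}{|s_{hj}|}+\frac{c_k}{|s_{hk}|},\qquad
D_{(j,k)}:=D_j\cup D_k .
\]
Row~$h$ is now zero, and zero rows remain zero. The new network satisfies~\eqref{eq:static}, because each of its nonnegative kernel vectors yields one of the old network with the same cost.

The new network has no loop. Suppose it has one, and consider a step $i,(j,k),i'$ of this loop. If $i,i'$ both lie in $D_j$ [$D_k$], replace the pair by $j$ [$k$]. Otherwise $i,i'\neq h$, and we replace the pair by $j,h,k$ or by $k,h,j$. An inner species of the given loop differs from~$h$. By~\eqref{eq:meet}, its coefficient in a pair has the same sign as in the one member of the pair that contains it. The result is therefore a loop of the old network, a contradiction.

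By induction we obtain functions $p_i$, $i\ne h$. Put $\tilde c_j:=c_j-\sum_{i\ne h}s_{ij}p_i$, which depends only on $x_{D_j}$. Then $\tilde c_j\ge0$ for $j\in J^0$, and
\begin{equation}\label{eq:pair}
\frac{\tilde c_j(x)}{|s_{hj}|}+\frac{\tilde c_k(x)}{|s_{hk}|}\ge0\quad\text{for }j\in J^+,\ k\in J^- .
\end{equation}
If $J^+$ is empty, let $p_h$ be a large constant. Otherwise define the continuous function
\[
p_h(\xi):=\min\{\tilde c_j(x)/s_{hj}: j\in J^+,\ x\in B,\ x_h=\xi\}.
\]
This gives~\eqref{eq:price} for $j\in J^+$. By~\eqref{eq:meet}, we can minimize the first term in~\eqref{eq:pair}, with $x_h$ fixed, without changing the second. This gives~\eqref{eq:price} for $k\in J^-$.

Finally, \eqref{eq:price} implies $\sum_jv_jc_j(x)\ge\sum_ip_i(x_i)\dot x_i$, and the right-hand side is the derivative of a periodic function.
\end{proof}

We now show that (a) implies (b). By Lemma~\ref{le:rank}, $X=(0,1)^n$. Given a regime, choose a compact box $B\subset X$ containing its orbit, and let
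\[
\Delta:=\{v\ge0:Sv=0,\ \one^Tv=1\},\qquad
C:=\{((v_j/g_j(x))_j,\,v):x\in B,\ v\in\Delta\}.
\]
Every nonnegative multiple of a point of $C$ is the pair $(u,v)$ of a steady state. The convex hull of~$C$ is compact and avoids the origin, so it generates a closed convex cone. Suppose that $(\ave(u),\ave(v))$ lies outside this cone. Then some linear form $\alpha^Tu+\beta^Tv$ is nonnegative on~$C$ and has a negative mean along the regime. This contradicts Prop.~\ref{pr:price} with $c_j:=\alpha_j/g_j+\beta_j$. Carath\'eodory's theorem for cones now gives~(b).

\subsection{Networks With a Loop}

We construct a closed path that steady states cannot imitate, and then a kinetics that favors this path.

Take a shortest loop. Its length $k$ is at least two and $i_1,\dots,i_k$ are distinct, so we may relabel the species to get $i_l=l$ and $i_0=k$. By Lemma~\ref{le:rank}, the rows $1,\dots,k-1$ are independent. By the sign condition, we can choose successively positive multiples $\pi_l$ of $s_{j_l}$, $l=1,\dots,k$, and coordinates $z_h:=\kappa_h(x_h-x^0_h)$, $h=1,\dots,k-1$, such that adding $\pi_h$ to $x$ raises $z_h$ by one and adding $\pi_{h+1}$ lowers it by one. In this subsection $h$ always lies in $\{1,\dots,k-1\}$.

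By independence, there are points $y^1,\dots,y^k\in X$ with
\[
z_h(y^l)=0\ \text{ if }h\in\{l-1,l\},\qquad z_h(y^l)<0\ \text{ otherwise}.
\]
By (A1), some vector in~$E$ has a zero entry in position $k-1$ and a nonzero entry in position~$k$. Adding a small multiple of it to $y^k$, we may assume that $y^1_k\ne y^k_k$. Define the directed \emph{arcs}
\[
\Sigma_l:=\{y^l+\tau\pi_l:-\varepsilon\le\tau\le\varepsilon\},\qquad l=1,\dots,k .
\]
On $\Sigma_l$ we have $z_l=\tau$ and $z_{l-1}=-\tau$, whenever these coordinates are defined. Fix $\varepsilon>0$ so small that the arcs lie in~$X$, all the other $z_h$ are at most $-\varepsilon$ on $\Sigma_l$, and
\begin{equation}\label{eq:disj}
\text{the ranges of $x_k$ on $\Sigma_1$ and on $\Sigma_k$ are disjoint.}
\end{equation}
Join the end of each arc to the start of the next, cyclically, by a straight \emph{link}. On the link from $\Sigma_h$ to $\Sigma_{h+1}$ we have $z_h=\varepsilon$, and on all other links $z_h\le-\varepsilon$. Thus $|z_h|<\varepsilon$ occurs only on $\Sigma_h$ and $\Sigma_{h+1}$.

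Traverse this closed polygon as a periodic path $\gamma$, with $\dot\gamma=S\nu$ and a piecewise constant flux $\nu(t)\ge0$. On $\Sigma_l$ use reaction $j_l$ alone. On the links use any suitable flux, which exists by (A2). Let $\Gamma_j$ be the union of all the links and of the arcs $\Sigma_l$ with $j_l=j$. Let $d_j(x)$ be the distance from $x_{D_j}$ to the projection of $\Gamma_j$ on the coordinates in~$D_j$. Then $\nu_jd_j(\gamma)\equiv0$.

\begin{lemma}\label{le:nosteady}
Let $x\in\overline X$ and $v\in\Delta$ satisfy $\sum_jv_jd_j(x)=0$. If $|z_1(x)|<\varepsilon$ then $v_{j_1}=0$.
\end{lemma}
\begin{proof}
Call $j$ active if $v_j>0$. Suppose that $j$ is active, changes species~$h$, and $|z_h(x)|<\varepsilon$. Then $x$ agrees on $D_j$ with a point of $\Gamma_j$ at which $|z_h|<\varepsilon$. If $j$ raises $z_h$, it follows that $j=j_h$ and the point is on $\Sigma_h$. If $j$ lowers $z_h$, then $j=j_{h+1}$ and the point is on $\Sigma_{h+1}$.

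Assume that $j_1$ is active. Since $k\in D_{j_1}$, the value $x_k$ is attained on $\Sigma_1$. Since $Sv=0$, some active reaction lowers $z_1$. Hence $j_2$ is active and $x$ agrees on $D_{j_2}$ with a point of $\Sigma_2$. If $k>2$, this gives $|z_2(x)|=|z_1(x)|<\varepsilon$, and we repeat the argument. Eventually $x$ agrees on $D_{j_k}$ with a point of $\Sigma_k$. As $k\in D_{j_k}$, this contradicts~\eqref{eq:disj}.
\end{proof}

\begin{lemma}\label{le:cost}
There are polynomials $q_j$ in $x_{D_j}$ such that $\sum_jv_jq_j(x)\ge0$ on $\overline X\times\Delta$ and $\ave(\sum_j\nu_jq_j(\gamma))<0$.
\end{lemma}
\begin{proof}
Let $\psi:=\max\{\varepsilon-|z_1|,0\}$. For $P>0$ put $q^P_{j_1}:=Pd_{j_1}-\psi$, and $q^P_j:=Pd_j$ for $j\ne j_1$. Then
\[
\ave\Big(\sum_j\nu_jq_j^P(\gamma)\Big)=-\ave(\nu_{j_1}\psi(\gamma))<0,
\]
independently of~$P$. Fix $\delta>0$ with $2\delta\ave(\one^T\nu)<\ave(\nu_{j_1}\psi(\gamma))$. For some $P$ we have $\sum_jv_jq^P_j(x)\ge-\delta$ on $\overline X\times\Delta$. Otherwise, letting $P\to\infty$ and using compactness, we would find a point with $\sum_jv_jd_j(x)=0$ and $v_{j_1}\psi(x)\ge\delta$, contrary to Lemma~\ref{le:nosteady}. Now choose polynomials in $x_{D_j}$ with $q^P_j+\delta\le q_j\le q^P_j+2\delta$ on $[0,1]^n$.
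\end{proof}

Adding a small multiple of $v^*$ to $\nu$ affects neither $\gamma$ nor the strict inequality in Lemma~\ref{le:cost}. We may thus assume that $0<\nu_{\min}\le\nu_j(t)\le\nu_{\max}$. Define
\[
c_j(x):=K+q_j(x)+Ms_j^Tx,\qquad g_j:=1/c_j,\qquad u_j(t):=\nu_j(t)c_j(\gamma(t)).
\]
Here $M$ is large, and $K$ is then chosen so that $K/2\le c_j\le2K$ on $[0,1]^n$. This kinetics is smooth and irreversible, and it is monotone for large~$M$. In every steady state,
\[
\one^Tu=\sum_jv_jc_j(x)=K\one^Tv+\sum_jv_jq_j(x)\ge K\one^Tv .
\]
The pair $(\gamma,u)$ is a regime with flux~$\nu$. Since $\ave(\gamma^T\dot\gamma)=0$, it satisfies $\ave(\one^Tu)<K\ave(\one^T\nu)$. Hence $J_{\rm ss}(\one,\one)\le1/K<J_{\rm per}(\one,\one)$, and (c) fails.

It remains to obtain stability and piecewise constant rates. The Jacobian $F(t,x)$ of~\eqref{eq:net} satisfies
\[
\xi^TF\xi=-\sum_j\frac{u_j(t)}{c_j(x)^2}\Big(M(s_j^T\xi)^2+(s_j^T\xi)(\nabla q_j(x)^T\xi)\Big).
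\]
The numbers $Ku_j/c_j^2$ lie in $[\nu_{\min}/8,\,8\nu_{\max}]$, and $\sum_j(s_j^T\xi)^2$ is positive definite on~$E$. So for $M$ large enough, independently of~$K$, the form $\xi^TF\xi$ is uniformly negative definite on~$E$. The same bound holds if $u$ is replaced by a step function that samples it on a partition containing its jumps. Take a small closed tube around~$\gamma$ in~$X$. For a fine enough partition the tube is forward invariant, and the period map is a contraction of its cross-section. Its fixed point gives an exponentially stable periodic solution. This solution tends to $\gamma$ uniformly as the partition is refined, so the strict inequality persists. The proof of Thm.~\ref{th:irr} is complete.

\section{Proof of Theorem~\ref{th:rev}}\label{sec:p2}

We will use a change of units. For nonzero $\kappa_i,\lambda_j$, replace
\[
x_i,\ s_{ij},\ g_j,\ \phi_i,\ a_j,\ b_j\qquad\text{by}\qquad
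\kappa_ix_i,\ \kappa_is_{ij}\lambda_j,\ g_j/\lambda_j,\ \phi_i/\kappa_i,\ \lambda_ja_j,\ \lambda_jb_j .
\]
This preserves the monotone and thermodynamic properties, as well as~\eqref{eq:opt}, and turns the cube into a bounded open box. If the graph is a tree then, working outward from a root, we can give the nonzero entries of~$S$ any prescribed nonzero values. A tree has no loop, so $X$ is then the whole box by Lemma~\ref{le:rank}. Also, every species has degree at least two by (A1) and (A2), so the leaves are reactions. Below $e_i$ denotes the $i$th unit vector.

\subsection{Trees That Branch at No Reaction}

We prove a stronger statement, in which the graph may have cycles.

\begin{proposition}\label{pr:comp}
Consider a connected network without modifiers, in which every column is of the form $e_k-e_i$ (an internal reaction) or $-e_i$ (an exchange), with at least one exchange. Let the kinetics be monotone and thermodynamic. If $a_j=b_j=0$ for all internal reactions, then~\eqref{eq:opt} holds for every $w\gg0$.
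\end{proposition}

\begin{proof}
Here $S$ has full row rank, so $X$ is a box. Regard exchange~$j$ as leading to its own reservoir, which has potential $-a_j$ and price~$b_j$. A \emph{position} is either a reservoir or a pair $(i,\xi)$, consisting of a species and a level, with potential $\phi_i(\xi)$. A \emph{step} leads from one position to another along a reaction~$j$ whose kinetics, at these levels, is nonzero and points in that direction. Its cost is $w_j/|g_j|$. Every step strictly lowers the potential. By monotonicity, raising the starting level of a step gives a step of no greater cost. A \emph{descent} is a sequence of consecutive steps that ends at a reservoir and has no reservoir as an intermediate position.

Assume the left-hand side of~\eqref{eq:opt}. We claim that a descent from reservoir~$j$ to reservoir~$j'$ costs at least $b_{j'}-b_j$. If it visits a species twice, the level at the second visit is lower. We can then delete the part in between and leave from the higher level, without increasing the cost. So we may assume that no species is repeated. Setting $u_l=1/|g_l|$ for the reactions on the descent, and $u_l=0$ for the others, gives a steady state. In it $w^Tu$ is the cost and $b^Tv=b_{j'}-b_j$. This proves the claim.

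Let $b_{\min}$ be the lowest reservoir price. Define the price of the position $(i,\xi)$ by
\[
p_i(\xi):=\max\big\{b_{\min},\ \sup(\text{price of the final reservoir}-\text{cost})\big\},
\]
where the supremum is over the descents from $(i,\xi)$. The function $p_i$ is bounded and nondecreasing. Along any step the price rises by at most the cost. This is trivial if the step ends at price $b_{\min}$. Otherwise it follows from the definition if the step starts at a species, and from the claim if it starts at a reservoir. Therefore, at every state and for all rates,
\[
w_ju_j\ge v_j\Big(b_j+\sum_is_{ij}p_i(x_i)\Big).
\]
Summing over~$j$ gives $w^Tu\ge b^Tv+\sum_ip_i(x_i)\dot x_i$. In a regime the last sum has mean zero, by the change of variables formula for the Lipschitz functions~$x_i$.
\end{proof}

Now let the graph be a tree that branches at no reaction. A change of units brings the columns to the form in Prop.~\ref{pr:comp}. Since there are no cycles, we can add constants to the $\phi_i$ to make $a_j=0$ for all internal reactions. In the same way we can add a combination of the rows of~$S$ to~$b^T$ to make $b_j=0$ for these reactions. This does not change $b^Tv$ on the kernel of~$S$. Thus constant rates are optimal.

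\subsection{Trees That Branch at No Species}

Choose units so that the two nonzero entries in each row are $1$ and~$-1$. The kernel of~$S$ is then spanned by~$\one$, so any regime has $\ave(v)=\rho\one$. Assume the left-hand side of~\eqref{eq:opt}. If $\rho=0$ there is nothing to prove. Otherwise, reversing all reactions if necessary, let $\rho>0$. Write $x=SN$ with $\dot N=v$, for $t\in\R$. We remove all backward motion by setting
\[
\hat N_j(t):=\max_{s\le t}N_j(s),\qquad \hat x:=S\hat N,\qquad \hat v:=\tfrac{d}{dt}\hat N\ge0 .
\]
Then $(\hat x,\hat v)$ is periodic and $\ave(\hat v)=\rho\one$. Each $x_i$ is a difference $N_j-N_k$, and a constant bound on such a difference passes to the running maxima. Hence $\hat x$ stays in the smallest closed box~$B$ containing the orbit of~$x$.

For almost every $t$ with $\hat v_j(t)>0$ we have $\hat N_j=N_j$ and $\hat v_j=v_j$, while $\hat N_k\ge N_k$ for all~$k$. At these times monotonicity gives $g_j(\hat x)\ge g_j(x)>0$. Thus, for any $\epsilon>0$,
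\begin{equation}\label{eq:runmax}
w_ju_j\ge\hat v_jc_j(\hat x)\ \text{ a.e.},\qquad\text{where } c_j:=w_j/\max\{g_j,\epsilon\}.
\end{equation}
Choose $\epsilon$ so that $w_j/\epsilon\ge b^T\one$ for all~$j$. Then $\sum_jc_j\ge b^T\one$ on~$B$. This is clear at a point where some $g_j<\epsilon$, and at any other point it follows from the steady state with $u_j=1/g_j$. Applying Prop.~\ref{pr:price} to the functions $c_j-b_j$ and the path $\hat x$, and using~\eqref{eq:runmax}, we get $\ave(w^Tu)\ge\rho\,b^T\one=\ave(b^Tv)$.

\subsection{Graphs With a Cycle}

A vector $v$ with $Sv=0$ and no zero entry defines an \emph{orientation}, namely the network with columns $\sgn(v_j)s_j$. Every orientation satisfies (A1) and (A2).

\begin{lemma}\label{le:orient}
If the graph has a cycle, then some orientation has a loop.
\end{lemma}
\begin{proof}
Suppose that no orientation has a loop. Call a species on a simple cycle a \emph{break} if its two neighbors on the cycle both produce it or both consume it. Choose an orientation~$v$ and a cycle~$Z$ with the least possible number~$r$ of breaks. A cycle with at most one break is a loop, so $r\ge2$. The part $W$ of $Z$ between two consecutive breaks is a through-walk.

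We grow a tree $\mathcal T\supseteq W$. Start with the first reaction of $W$ and all its species. As long as some species~$i$ is a leaf, attach to it a reaction that changes~$i$ in the opposite direction, together with all the species of that reaction. Make the first choices along~$W$. None of the other attached species is already present, since this would close a loop. In the final tree each species has exactly one producer and one consumer. So $\mathcal T$ carries a kernel vector~$f$ of~$S$ that has the signs of~$v$ on the reactions of~$\mathcal T$ and vanishes elsewhere. For large~$t$, the orientation $v-tf$ differs from $v$ exactly on these reactions.

As $Z$ is not contained in~$\mathcal T$, it contains a path~$Q$ with two distinct endpoints in~$\mathcal T$ and with no edge or inner vertex in~$\mathcal T$. Both endpoints are species, because all edges at a reaction of~$\mathcal T$ belong to~$\mathcal T$. Close $Q$ to a cycle by the path in~$\mathcal T$ between its endpoints. In both orientations this cycle has at most $r-2$ breaks inside~$Q$ and none inside the tree path. Each endpoint of $Q$ is a break in exactly one of the two orientations. Hence one of them gives at most $r-1$ breaks, a contradiction.
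\end{proof}

For an orientation with a loop, Thm.~\ref{th:irr} provides a monotone irreversible kinetics for which constant rates are not optimal. This kinetics is thermodynamic, with $\phi_i(x_i)=x_i$ and large~$a_j$.

\subsection{Trees That Branch at a Species and at a Reaction}

Here we build a charge pump. Label the path from a branching species to a branching reaction as
\[
0,\ r_1,\ 1,\ \dots,\ r_\ell,\ \ell,\ r_{\ell+1},\qquad \ell\ge0 .
\]
Pick two further reactions at species~$0$, called $\inn$ and $\out$. Pick two further species $\alpha,\beta$ of $r_{\ell+1}$, and further reactions $f_\alpha$ at $\alpha$ and $f_\beta$ at~$\beta$. These vertices form the \emph{core}. The other reactions at core species are the \emph{side reactions}.

Choose the origin and the units so that the state, now written~$z$, ranges over a box around zero, and the core reactions act on the core species by
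\begin{gather*}
\inn:\ e_0,\qquad \out:\ -e_0,\qquad r_l:\ e_l-e_{l-1}\quad(1\le l\le\ell),\\
r_{\ell+1}:\ e_\alpha+e_\beta-e_\ell,\qquad f_\alpha:\ e_\alpha,\qquad f_\beta:\ e_\beta .
\end{gather*}
Let $\phi_i:=z_i$ for the core species, and $a_j:=0$ for the core reactions other than~$\out$. If we ignore the remaining species for the moment, the affinities of $\inn,r_l,r_{\ell+1},f_\alpha,f_\beta$ are
\begin{equation}\label{eq:aff}
-z_0,\qquad z_{l-1}-z_l,\qquad z_\ell-z_\alpha-z_\beta,\qquad -z_\alpha,\qquad -z_\beta .
\end{equation}

Put $\eta:=1/(2(\ell+1)(\ell+3))$, and define three profiles of $(z_0,\dots,z_\ell)$:
\[
z_l^{\rm mid}:=-(l+1)\eta,\qquad z_l^{\rm high}:=(l+2)\eta,\qquad z_l^{\rm low}:=l-\ell-16 .
\]
Start from the middle profile with $(z_\alpha,z_\beta)=(-1,-10)$, and perform the following cycle. In each move the named reactions run simultaneously with flux $\pm1$, and the other core reactions are off.
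\begin{enumerate}
\item Run $\inn,r_1,\dots,r_{\ell+1}$ forward by $5$, reaching $(z_\alpha,z_\beta)=(4,-5)$.
\item Run $f_\beta$ forward by $4$, reaching $(4,-1)$.
\item For $l=\ell,\dots,0$ in turn, raise $z_l$ to $z_l^{\rm high}$ by running $r_{l+1},\dots,r_{\ell+1}$ backward. The total amount is $\sum_l(2l+3)\eta=1/2$.
\item Run $r_1,\dots,r_{\ell+1}$ backward and $\out$ forward by $1/2$, reaching $(3,-2)$.
\item For $l=0,\dots,\ell$ in turn, lower $z_l$ to $z_l^{\rm low}$ by running $r_1,\dots,r_l$ backward and $\out$ forward.
\item Run $r_1,\dots,r_{\ell+1}$ backward and $\out$ forward by $8$, reaching $(-5,-10)$.
\item Run $f_\alpha$ forward by $4$, reaching $(-1,-10)$.
\item For $l=0,\dots,\ell$ in turn, raise $z_l$ to $z_l^{\rm mid}$ by running $\inn,r_1,\dots,r_l$ forward.
\end{enumerate}
The core species return to their initial levels. Whenever a reaction other than $\out$ runs, its affinity~\eqref{eq:aff} has the sign of its flux and modulus at least~$\eta$. The reaction $\out$ runs only forward, and in move~4 it runs at the positive level $z_0=2\eta$.

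Extend the mean core fluxes to a kernel vector $\bar v$ as follows. Give the side reactions zero flux. Then, moving away from the core, balance each species by one of its outward reactions and give the others zero flux. Let every reaction outside the core run at the constant flux~$\bar v_j$. The whole state is now periodic. Multiply the path and all fluxes by a small $\mu>0$ so that the path lies in the box, and put $\theta:=\mu\eta$.

We can now define the kinetics. For species outside the core let $\phi_i:=\delta z_i$. Take $\delta>0$ so small that these species change each affinity in~\eqref{eq:aff} by less than $\theta/(\ell+3)$ throughout the box. Let
\[
g_\out:=1+\max\{z_0-\theta,0\},
\]
and $g_j:=A_j$ for the other core reactions. Outside the core let $g_j:=1$ if $\bar v_j\ge0$, and $g_j:=-1$ otherwise. With large drives of the appropriate signs for $\out$ and the reactions outside the core, this kinetics is monotone and thermodynamic. Our path is a regime, with $u_j=v_j/g_j$ when $v_j\ne0$ and $u_j=0$ otherwise. In it the side reactions are off, and move~4 gives
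\begin{equation}\label{eq:pump}
\ave(v_\out)>\ave(u_\out).
\end{equation}

We claim that every steady state satisfies
\begin{equation}\label{eq:nopump}
v_\out\le u_\out+L\sum_{j\text{ side}}u_j,\qquad L:=\max_{i,j}|s_{ij}| .
\end{equation}
If $z_0\le\theta$ then $v_\out=u_\out$. Let $z_0>\theta$, so that $v_\inn\le0$. The $\ell+3$ numbers $A_{r_1},\dots,A_{r_{\ell+1}},-A_{f_\alpha},-A_{f_\beta}$ add up to more than $z_0-\theta$, so one of them is positive. Hence $v_{r_l}\ge0$ for some~$l$, or, up to symmetry, $v_{f_\alpha}\le0$. Add the balance equations of the species $0,\dots,l-1$ in the first case, and of $0,\dots,\ell,\alpha$ in the second. In both cases $v_\out$ is at most the net contribution of the side reactions, which proves~\eqref{eq:nopump}.

Take the output $v_\out$. Give weight $1$ to $\out$, weight~$L$ to the side reactions, and a sufficiently small weight to all other reactions. Then~\eqref{eq:pump} and~\eqref{eq:nopump} show that~\eqref{eq:opt} fails. The four cases together prove Thm.~\ref{th:rev}.

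\section{Periodic Gain of a Chain and of the Cascade}\label{sec:chain}

We return to the comparison in~\cite{sams}, in which mean rates are prescribed. Consider the chain
\begin{equation}\label{eq:chain}
\dot x_i=v_{i-1}-v_i,\qquad v_j=u_j\,g_j(x_j,x_{j+1}),\quad j=0,\dots,n,
\end{equation}
with $x_0\equiv1$ and $x_{n+1}\equiv0$. Assume that each $g_j\ge0$ is $C^1$ on $[0,1]^n$ and vanishes exactly when $x_j=0$ or $x_{j+1}=1$. Assume also that $\partial_ig_{i-1}<0<\partial_ig_i$ on $(0,1)^n$, where $\partial_i:=\partial/\partial x_i$. As shown below, constant rates $u\gg0$ determine a steady flux $R(u)>0$. Its concave envelope is
\[
\hat R(\bar u):=\sup\Big\{\sum_l\theta_lR(u^l):\ \sum_l\theta_lu^l=\bar u,\ \ u^l\gg0,\ \ \theta_l\ge0,\ \ \sum_l\theta_l=1\Big\},
\]
where the sums are finite. The periodic gain at $\bar u\gg0$ is the supremum of $\ave(v_n)/R(\bar u)$ over the periodic solutions with $\ave(u)=\bar u$, all the rates being allowed to vary.

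\begin{theorem}\label{th:chain}
Under these assumptions the periodic gain of~\eqref{eq:chain} at $\bar u$ equals $\hat R(\bar u)/R(\bar u)$. Let $\bar x$ be an equilibrium for~$\bar u$, put $c_j:=1/g_j$, and define
\[
w_0:=1,\qquad w_i:=-w_{i-1}\,\frac{\partial_ic_{i-1}(\bar x)}{\partial_ic_i(\bar x)}>0 .
\]
Then the gain is one if and only if $\bar x$ is a global minimizer of $\Phi:=\sum_jw_jc_j$ on $(0,1)^n$.
\end{theorem}

\begin{proof}
The closed cube is invariant. By Brouwer's theorem, constant rates admit an equilibrium and periodic rates admit a periodic solution. For $u\gg0$ the flux at an equilibrium is positive, since zero flux would force $x_1=\dots=x_n=1$ and then $v_n>0$. A periodic solution with positive mean flux lies in $(0,1)^n$. Indeed, $\dot x_i\ge-Cx_i$ for some constant~$C$, so a periodic $x_i$ that vanishes once vanishes identically, and then $v_i\equiv0$. The argument for $1-x_i$ is the same.

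Let $x,\tilde x$ be two solutions with the same rates. Define $N_0,\dots,N_n$ by $\dot N_j=v_j-\tilde v_j$, $N_n(0)=0$ and $N_{i-1}-N_i=x_i-\tilde x_i$. At an index~$j$ maximizing~$N_j$ we have $x_j\le\tilde x_j$ and $x_{j+1}\ge\tilde x_{j+1}$, so $\dot N_j\le0$. Hence $\max_jN_j$ is nonincreasing. It is initially at most~$n$, so by symmetry
\begin{equation}\label{eq:comp}
\Big|\int_0^t(v_n-\tilde v_n)\,ds\Big|\le n\quad\text{for all }t\ge0 .
\end{equation}
In particular $R$ is well defined. It is homogeneous of degree one, and $R(u)\le u_0\max g_0$, so $\hat R$ is finite and homogeneous too.

The chain satisfies (A1) and (A2) and has no loop. A steady state in $(0,1)^n$ has $u=0$ or $u\gg0$, so Thm.~\ref{th:irr}(b) gives $\ave(v_n)\le\hat R(\bar u)$. Conversely, apply the rates $u^l$ in turn for times $\theta_lT$. By~\eqref{eq:comp}, the output of each phase is within $n$ of $\theta_lTR(u^l)$. Letting $T\to\infty$ proves the formula.

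Every equilibrium $x$ with $u\gg0$ satisfies $u=R(u)c(x)$, and so $w^Tu=R(u)\Phi(x)$. If $\bar x$ minimizes~$\Phi$, then $R(u)\le w^Tu/\Phi(\bar x)$, with equality at~$\bar u$. Hence $\hat R(\bar u)=R(\bar u)$. Conversely, suppose that $\hat R(\bar u)=R(\bar u)$. A supergradient $\tilde w$ of $\hat R$ at $\bar u$ satisfies $R(u)\le\tilde w^Tu$, with equality at~$\bar u$. Since $R(c(x))=1$, we get $\tilde w^Tc(x)\ge1=\tilde w^Tc(\bar x)$ for all $x\in(0,1)^n$. The first-order conditions at $\bar x$ show that $\tilde w$ is a multiple of~$w$, necessarily a positive one. So $\bar x$ minimizes~$\Phi$.
\end{proof}

Each term of $\Phi$ involves at most two neighboring sites, so the test can be carried out by minimizing over one variable at a time. By construction $\nabla\Phi(\bar x)=0$. The gain is therefore one whenever every $1/g_j$ is convex. This holds for $g_j=x_jh(x_{j+1})$ with $h^{-1/2}$ convex, which recovers the inequalities of~\cite{mm,zhou} and, for $n=1$, those of~\cite{sams,katriel}.

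Suppose finally that $v_n$ feeds a Hurwitz linear system with transfer function~$H$, where $H(0)>0$. The mean output is $H(0)\ave(v_n)$ by~\cite[Prop.~9]{sams}. Thus Thm.~\ref{th:chain} also gives the periodic gain of this cascade.

\section{Conclusion}

Under (A1) and (A2), and with all rates controlled, the signed graph of a network decides whether switching can beat the best constant rates for some irreversible kinetics. Without modifiers, the unsigned graph decides the same question for monotone thermodynamic kinetics. Our upper bounds remain valid if some rates are held fixed, as $\lambda$ is in~\eqref{eq:bottle}, but the constructions of better regimes rely on control of all the rates.

Three questions remain open. The first is the classification when only a given subset of the rates may vary. The second is the classification for a narrower class of kinetics, such as mass action, where some loops may be harmless. The third is the extension of Thm.~\ref{th:rev} to networks with modifiers or dead-end storage compounds.

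\end{document}
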